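\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\Sol}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title[Forward-backward-forward dynamics without weak continuity]{Forward-Backward-Forward Dynamics for Quasimonotone Mixed Variational Inequalities without Weak Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Mixed variational inequalities; dynamical system; quasimonotone operator; asymptotic center; weak convergence.}

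\begin{abstract}
We consider the forward-backward-forward dynamical system for a mixed variational inequality in a real Hilbert space, with convex term $h$. The operator is Lipschitz continuous and $h$-quasimonotone, and a Minty solution exists. Without any weak continuity assumption, we prove that the asymptotic center of every trajectory is a solution. If $h$ is not affine on any nonempty relatively open part of its domain, as for the $\ell^1$ penalty on $\ell^2$, the trajectory itself converges weakly to this solution. We then determine exactly the functions $h$ for which weak convergence holds for all $h$-pseudomonotone operators and, when the domain of $h$ is not contained in a line, for all $h$-quasimonotone operators. Finally, an example shows that the general monotonicity condition cannot replace quasimonotonicity, even for weakly continuous operators.
\end{abstract}
\maketitle

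\section{Introduction}

Mixed variational inequalities describe equilibrium problems in which an operator is coupled with a nonsmooth convex term, such as a constraint or a sparsity penalty. Let $\HH$ be a real Hilbert space, let $\T:\HH\to\HH$, and let $h:\HH\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with domain $D$. The problem is to find $\bar x\in D$ such that
\begin{equation}\label{MVI}
f(\bar x,v)\ge0\quad\forall v\in D,\qquad\text{where}\quad f(u,v):=\ip{\T u}{v-u}+h(v)-h(u).
\end{equation}
A closed convex constraint set $\mathcal C$ is included by adding its indicator function $\delta_{\mathcal C}$ to $h$, and $h=\delta_{\mathcal C}$ gives the classical variational inequality. We write $\Sol$ for the solution set of \eqref{MVI} and
\[
\Sol_M:=\{\bar x\in D: f(v,\bar x)\le0\ \ \forall v\in D\}
\]
for the set of Minty solutions.

For a $\beta$-Lipschitz operator, Tseng's forward-backward-forward method \cite{Tseng} treats \eqref{MVI} with one proximal step per iteration. Its continuous version, system \eqref{DS} below, is due to Banert and Bo\c t \cite{BB}. They proved weak convergence for monotone $\T$ and stepsizes $\lambda<1/\beta$, with no need for weak continuity. For $h=\delta_{\mathcal C}$, Bo\c t, Csetnek and Vuong \cite[Theorem 2.1]{BCV} allowed $\T$ to be pseudomonotone on $\HH$, provided that it is sequentially weakly continuous. Quasimonotone variational inequalities were studied by Liu and Yang \cite{LY} in discrete time and by Zhang and Liu \cite{ZL} in continuous time. Their convergence theorems keep a hypothesis of weak continuity type and add a finiteness condition on zeros of $\T$.

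Nwakpa, Izuchukwu and Okeke \cite{NIO} considered the mixed problem. Their main result \cite[Theorem 3.6]{NIO} gives weak convergence to a solution when $\Sol\neq\emptyset$, $\lambda<1/(1+\beta^2)$, and $\T$ is monotone and sequentially weakly continuous. They emphasize the \emph{general monotonicity condition} $\Sol\subset\Sol_M$, but their proof also uses monotonicity itself.

It is natural to ask what remains true when both monotonicity and weak continuity are dropped. Our contributions are the following.
\begin{itemize}
\item For every $h$, and every $h$-quasimonotone $\T$ with $\Sol_M\ne\emptyset$, the center of the smallest ball containing $\{x(t):t\ge s\}$ converges in norm to a solution as $s\to+\infty$ (Theorem \ref{center}). To our knowledge this is new even for classical pseudomonotone variational inequalities.
\item The trajectory itself converges weakly when $h$ has no flat point (Definition \ref{flat}). If $h$ has flat points and $\Sol=\Sol_M$, weak continuity is needed only on their closure (Theorem \ref{weak}). This contains the theorems of \cite{BCV,NIO} quoted above.
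\item We characterize the functions $h$ for which weak convergence always holds (Theorem \ref{class}).
\item We show that the general monotonicity condition together with weak continuity does not give convergence to a solution (Example \ref{star}).
\end{itemize}

Asymptotic centers were introduced by Edelstein \cite{Ed} to find fixed points of nonexpansive maps. For monotone evolutions they are the weak limits of time averages; see \cite{BaBr,PS}. That theory averages the monotonicity inequality, which cannot be done with a mere sign condition, so our proof takes a different route.

Section \ref{pre} collects definitions and auxiliary lemmas. Section \ref{main} contains the three theorems, Section \ref{exs} the examples, and Section \ref{conc} some closing comments.

\section{Preliminaries}\label{pre}

We denote weak convergence by $\rightharpoonup$ and the closed ball of center $z$ and radius $R$ by $B(z,R)$. Recall that $p=\prox_{\mu h}(u)$ if and only if $u-p\in\mu\,\partial h(p)$. Hence, for any $\mu>0$, the set $\Sol$ consists of the fixed points of $\prox_{\mu h}\circ(I-\mu\T)$. The subgradient inequality gives
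\begin{equation}\label{sub}
w\in\T u+\partial h(u)\quad\Longrightarrow\quad f(u,v)\ge\ip{w}{v-u}\quad\forall v\in D.
\end{equation}

\begin{definition}
The operator $\T$ is
\begin{enumerate}
\item[(i)] \emph{$h$-pseudomonotone} if $f(u,v)\ge0$ implies $f(v,u)\le0$ for all $u,v\in D$;
\item[(ii)] \emph{$h$-quasimonotone} if $f(u,v)>0$ implies $f(v,u)\le0$ for all $u,v\in D$.
\end{enumerate}
\end{definition}

Since $f(u,v)+f(v,u)=-\ip{\T u-\T v}{u-v}$, monotonicity implies (i). In turn, (i) implies (ii) and $\Sol\subset\Sol_M$.

\begin{definition}\label{flat}
A point $z\in D$ is a \emph{flat point} of $h$ if $h$ agrees with a continuous affine function on $D\cap B(z,R)$ for some $R>0$. The set of flat points is denoted by $\F$, and its norm closure by $\overline\F$.
\end{definition}

\begin{definition}
For a bounded map $x:[0,+\infty)\to\HH$, put
\[
r_s(v):=\sup_{t\ge s}\|x(t)-v\|^2,\qquad r_\infty(v):=\limsup_{t\to+\infty}\|x(t)-v\|^2 .
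\]
For $0\le s\le\infty$, the function $r_s-\|\cdot\|^2$ is continuous and convex. So $r_s$ has a unique minimizer $c_s$, and $r_s(v)\ge r_s(c_s)+\|v-c_s\|^2$ for all $v$. The point $c_\infty$ is the \emph{asymptotic center} of $x$.
\end{definition}

The next three lemmas are standard.

\begin{lemma}[cf.\ \cite{Ed}]\label{Edel}
We have $\|c_s-c_\infty\|\to0$ as $s\to+\infty$. If $x(t)\rightharpoonup p$, then $p=c_\infty$.
\end{lemma}
\begin{proof}
First, $\|c_\infty-c_s\|^2\le r_s(c_\infty)-r_s(c_s)\le r_s(c_\infty)-r_\infty(c_\infty)\to0$. Second, $x(t)\rightharpoonup p$ gives $r_\infty(v)=r_\infty(p)+\|v-p\|^2$.
\end{proof}

\begin{lemma}[Opial; see {\cite[Lemma 2.2]{BCV}}]\label{Opial}
Let $\emptyset\ne\Omega\subset\HH$ and $x:[0,+\infty)\to\HH$. Suppose that $\|x(t)-\bar x\|$ converges for every $\bar x\in\Omega$ and that every weak sequential cluster point of $x$ lies in $\Omega$. Then $x(t)$ converges weakly to a point of $\Omega$.
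\end{lemma}

\begin{lemma}[Minty]\label{Minty}
Let $\T$ be continuous and $c\in D$. If $f(z,c)\le0$ for all $z\in D$ near $c$, then $c\in\Sol$. In particular, $\Sol_M\subset\Sol$.
\end{lemma}
\begin{proof}
Let $v\in D$ and $z=c+\sigma(v-c)$ with $\sigma>0$ small. By convexity, $0\le-f(z,c)\le\sigma[\ip{\T z}{v-c}+h(v)-h(c)]$. Divide by $\sigma$ and let $\sigma\to0$.
\end{proof}

The last two lemmas are used only for counterexamples. Put
\[
\Delta:=\Big\{v\in\ell^2(\mathbb Z): v_n\ge0\ \ \forall n,\ \ \sum_nv_n\le1\Big\}.
\]

\begin{lemma}\label{simplex}
Let $K\subset\HH$ be bounded, closed, convex and not compact. There are $o\in K$, $\delta>0$ and an orthonormal family $p,q,(e_n)_{n\in\mathbb Z}$ such that
\[
o+\delta\Big(\xi_1p+\xi_2q+\sum_nv_ne_n\Big)\in K\qquad\text{whenever }|\xi_1|,|\xi_2|\le1,\ v\in\Delta.
\]
\end{lemma}
\begin{proof}
After a translation, $K$ contains $0$ and a weakly null sequence whose norms are at least some $\alpha>0$. The projections of this sequence onto any finite-dimensional subspace tend to $0$. We can therefore select linearly independent terms $u_1,u_2,\dots$ such that the projection $\sum_{j<n}\alpha_{nj}u_j$ of $u_n$ onto the span of its predecessors has norm at most $\alpha/2$ and satisfies $|\alpha_{nj}|\le2^{-j}$. The vectors $g_n:=u_n-\sum_{j<n}\alpha_{nj}u_j$ are orthogonal, and $\|g_n\|\ge\alpha/2$.

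Let $k:=\frac13\sum_{j\ge1}2^{-j}u_j$. Both $k$ and $k+g_n/3$ are combinations of the $u_j$ with nonnegative coefficients of sum at most $1$, so they lie in $K$. Hence $k+\frac\alpha6g_n/\|g_n\|\in K$ for all $n$. Relabel the vectors $g_n/\|g_n\|$ as $p,q,(e_n)_{n\in\mathbb Z}$, and take $\delta=\alpha/36$ and $o=k+\delta(p+q)$. The claim follows because $(1+\xi_1)/6$, $(1+\xi_2)/6$ and the numbers $v_n/6$ are nonnegative with sum less than $1$.
\end{proof}

Write $\hat v(\theta)=\sum_nv_ne^{-in\theta}$ for $|\theta|\le\pi$, and define $A$ on the real space $\ell^2(\mathbb Z)$ by $\widehat{Av}(\theta)=i\theta\hat v(\theta)$. Then $A$ is skew-adjoint and injective, and $\|A\|=\pi$. By the Riemann--Lebesgue lemma, $e^{-aA}v\rightharpoonup0$ as $a\to+\infty$, for every $v$.

\begin{lemma}\label{wave}
There is $g\ne0$ such that $(I-\kappa A)e^{-aA+bA^2}g\in\Delta$ for all $a,b\ge0$ and $\kappa\in[0,1]$.
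\end{lemma}
\begin{proof}
Take $\hat g(\theta)=(1-|\theta|)_+/(1+\theta^2)$. The vector $v$ in question satisfies
\[
\hat v(\theta)=(1-|\theta|)_+\Big[\frac{1+\kappa}{2(1+i\theta)}+\frac{1-\kappa}{2(1-i\theta)}\Big]e^{-ia\theta-b\theta^2}.
\]
As functions on $\mathbb R$, the three factors are Fourier transforms of probability measures: the Fej\'er law, a mixture of two one-sided exponential laws, and a possibly degenerate Gaussian law. The product is supported in $[-1,1]$. By Fourier inversion, the convolution of the three laws has a continuous density whose value at $n$ is $v_n$. Thus $v_n\ge0$, and Fej\'er's theorem gives $\sum_nv_n=\hat v(0)=1$.
\end{proof}

\section{Main Results}\label{main}

\begin{assup}\label{ASS}
Let $\lambda>0$. We consider the following conditions.
\begin{enumerate}
\item[(A$_1$)] $\T$ is Lipschitz continuous on bounded sets, and there is $\ell<1/\lambda$ such that $\ip{\T u-\T v}{u-v}\le\ell\|u-v\|^2$ for all $u,v\in\HH$;
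\item[(A$_2$)] $\T$ is $h$-quasimonotone;
\item[(A$_3$)] $\Sol_M\ne\emptyset$.
\end{enumerate}
\end{assup}

\begin{remark}
A $\beta$-Lipschitz operator satisfies (A$_1$) whenever $\lambda<1/\beta$, and so whenever $\lambda<1/(1+\beta^2)$. Condition (A$_3$) asks for the general monotonicity inequality at one solution only. Thus the hypotheses of \cite[Theorem 3.6]{NIO} imply Assumptions \ref{ASS}.
\end{remark}

Given $x_0\in\HH$, the forward-backward-forward dynamical system is
\begin{equation}\label{DS}
\begin{cases}
y(t)=\prox_{\lambda h}(x(t)-\lambda\T x(t)),\\
\dot x(t)+x(t)=y(t)+\lambda[\T x(t)-\T y(t)],\\
x(0)=x_0.
\end{cases}
\end{equation}
We begin with the Lyapunov estimate of \cite{BB,BCV}, written for an arbitrary reference point.

\begin{lemma}\label{Lyap}
Assume \textup{(A$_1$)} and \textup{(A$_3$)}. Then \eqref{DS} has a unique global $C^1$ solution, and
\begin{equation}\label{energy}
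\frac12\frac{d}{dt}\|x(t)-z\|^2\le\lambda f(y(t),z)-(1-\lambda\ell)\|x(t)-y(t)\|^2\qquad\forall z\in D.
\end{equation}
Moreover, $x$ and $y$ are bounded, $h(y(t))$ is bounded above, $x(t)-y(t)\to0$, and $w(t):=-\dot x(t)/\lambda\in\T y(t)+\partial h(y(t))$ tends to $0$.
\end{lemma}
\begin{proof}
The vector field is Lipschitz continuous on bounded sets, so there is a unique maximal solution. The first line of \eqref{DS} gives $w=(x-y)/\lambda-\T x+\T y\in\T y+\partial h(y)$. By \eqref{sub} and (A$_1$),
\[
\ip{\dot x}{x-z}=\lambda\ip{w}{z-y}-\lambda\ip{w}{x-y}\le\lambda f(y,z)-(1-\lambda\ell)\|x-y\|^2,
\]
which is \eqref{energy}. Taking $z=\bar x\in\Sol_M$ shows that $x$ is bounded, hence global, and that $x-y$ is square integrable. Then $y$ and $\dot x$ are bounded, so $x-y$ is Lipschitz continuous in $t$ and must tend to $0$. Consequently $w\to0$. Finally, $h(y)\le h(\bar x)+\ip{\T y-w}{\bar x-y}$ by \eqref{sub}.
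\end{proof}

The next lemma obtains strong convergence from a single strict inequality. The reference points in its proof are built from the trajectory, so $D$ need not have interior points.

\begin{lemma}\label{Cauchy}
Let Assumptions \ref{ASS} hold. If $\liminf_{t\to+\infty}f(z,y(t))>0$ for some $z\in D$, then $x(t)$ converges in norm to a point of $\Sol$.
\end{lemma}
\begin{proof}
Choose $\gamma>0$ and $t_0$ with $f(z,y(t))\ge\gamma$ for $t\ge t_0$. For $\theta\in(0,1)$, put $z_s:=z+\theta(y(s)-z)\in D$. By convexity of $h$,
\begin{align*}
f(z_s,y(t))-f(z,y(t))\ge{}&\ip{\T z_s-\T z}{y(t)-z}\\
&-\theta\ip{\T z_s}{y(s)-z}-\theta[h(y(s))-h(z)].
\end{align*}
By Lemma \ref{Lyap} and (A$_1$), the right side is at least $-C\theta$, with $C$ independent of $s,t,\theta$. Fix $\theta$ with $C\theta<\gamma$. Then (A$_2$) gives $f(y(t),z)\le0$ and $f(y(t),z_s)\le0$ for all $s,t\ge t_0$. By \eqref{energy}, the functions $\varphi(t):=\|x(t)-z\|^2$ and $t\mapsto\|x(t)-z_s\|^2$ are nonincreasing on $[t_0,+\infty)$.

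Let $t\ge s\ge t_0$. Expanding $\|x(t)-z_s\|^2\le\|x(s)-z_s\|^2$, we get
\[
2\theta\ip{x(s)-x(t)}{y(s)-z}\le\varphi(s)-\varphi(t).
\]
Therefore
\begin{align*}
\|x(s)-x(t)\|^2&=2\ip{x(s)-x(t)}{x(s)-z}-[\varphi(s)-\varphi(t)]\\
&\le\theta^{-1}[\varphi(s)-\varphi(t)]+2\|x(s)-x(t)\|\,\|x(s)-y(s)\|.
\end{align*}
The last expression tends to $0$ as $s\to+\infty$, uniformly in $t\ge s$. So $x(t)$ converges in norm. Since $x(t)-y(t)\to0$, the limit is a fixed point of $\prox_{\lambda h}\circ(I-\lambda\T)$.
\end{proof}

\begin{theorem}\label{center}
Let Assumptions \ref{ASS} hold. Then the asymptotic center $c$ of every trajectory of \eqref{DS} belongs to $\Sol$. Moreover:
\begin{enumerate}
\item[(i)] the center of the smallest ball containing $\{x(t):t\ge s\}$ converges in norm to $c$ as $s\to+\infty$;
\item[(ii)] if $x(t)$ converges weakly, then its limit is the solution $c$;
\item[(iii)] if $\Sol=\Sol_M$, then the projection of $x(t)$ onto $\Sol$ converges in norm to $c$.
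\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\bar x\in\Sol$. Choose $\mu>0$ such that $\mu\T$ is $\frac12$-Lipschitz on $B:=B(\bar x,2\|c-\bar x\|)$, and let $\Phi(z):=\prox_{\mu h}(c-\mu\T z)$. Since $\bar x=\prox_{\mu h}(\bar x-\mu\T\bar x)$, we have $\|\Phi(z)-\bar x\|\le\|c-\bar x\|+\frac12\|z-\bar x\|$ on $B$. So $\Phi$ is a contraction of $B$ into itself. Its fixed point $z$ satisfies $(c-z)/\mu\in\T z+\partial h(z)$, and \eqref{sub} yields
\begin{equation}\label{res}
\mu f(z,v)\ge\ip{c-z}{v-z}\qquad\forall v\in D.
\end{equation}
If $z=c$, this says that $c\in\Sol$.

Suppose that $z\ne c$. Put $\varepsilon:=\|c-z\|^2/4$, $m:=r_\infty(c)$ and $\varphi(t):=\|x(t)-z\|^2$. Choose $t_0$ such that
\[
\|x(t)-c\|^2\le m+\varepsilon\quad\text{and}\quad\|c-z\|\,\|x(t)-y(t)\|\le\varepsilon/2\qquad\forall t\ge t_0.
\]
At any time $t\ge t_0$ with $\varphi(t)\ge m-\varepsilon$, we have
\[
2\ip{c-z}{x(t)-z}=4\varepsilon+\varphi(t)-\|x(t)-c\|^2\ge2\varepsilon.
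\]
Using \eqref{res} with $v=y(t)$, and then (A$_2$) and \eqref{energy}, we obtain
\begin{equation}\label{barrier}
t\ge t_0,\ \ \varphi(t)\ge m-\varepsilon\quad\Longrightarrow\quad f(z,y(t))\ge\frac{\varepsilon}{2\mu}\ \text{ and }\ \dot\varphi(t)\le0.
\end{equation}
Thus $\varphi$ cannot cross the level $m-\varepsilon$ upwards after time $t_0$. If $\varphi(t_1)<m-\varepsilon$ for some $t_1\ge t_0$, then $r_\infty(z)\le m-\varepsilon$, which contradicts the definition of $c$. Hence \eqref{barrier} applies at every $t\ge t_0$. By Lemma \ref{Cauchy}, $x(t)$ converges in norm to a point of $\Sol$, and by Lemma \ref{Edel} this point is $c$. So $c\in\Sol$ in either case.

Statements (i) and (ii) now follow from Lemma \ref{Edel}. For (iii), note that $\Sol_M$ is closed and convex, and let $p(t)$ be the projection of $x(t)$ onto it. By \eqref{energy}, $\|x(t)-p(t)\|^2\ge r_\infty(p(t))\ge r_\infty(c)$. Since $c\in\Sol_M$,
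\[
\|p(t)-c\|^2\le\|x(t)-c\|^2-\|x(t)-p(t)\|^2\le\|x(t)-c\|^2-r_\infty(c),
\]
and the right side has upper limit $0$.
\end{proof}

We turn to the convergence of the trajectory itself. The next proof distinguishes cases by the sign of $\lim f(y_n,z)$, as is done for classical variational inequalities in \cite{LY}; see also \cite{HS}. The additional observation is that the degenerate case matters only at flat points.

\begin{lemma}\label{cluster}
Assume \textup{(A$_1$)} and \textup{(A$_2$)}. Let $y_n\rightharpoonup u$ and $w_n\in\T y_n+\partial h(y_n)$ with $w_n\to0$. Then $u\in D$, and
\begin{enumerate}
\item[(i)] $f(z,u)\le0$ for every $z\in D\setminus\F$;
\item[(ii)] $u\in\Sol$ if $u\notin\overline\F$ or $\T y_n\rightharpoonup\T u$.
\end{enumerate}
In particular, $\Sol=\Sol_M$ whenever $\F=\emptyset$.
\end{lemma}
\begin{proof}
By \eqref{sub}, $\liminf f(y_n,z)\ge0$ for every $z\in D$. So $h(y_n)$ is bounded above, and $u\in D$ by weak lower semicontinuity. Also $h(y_n)$ is bounded below, because $h$ has a continuous affine minorant. Along a subsequence, $\T y_n\rightharpoonup\tau$ and $\ip{\T y_n}{y_n}+h(y_n)\to\kappa\in\mathbb R$. Then
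\[
\phi(z):=\lim_nf(y_n,z)=\ip{\tau}{z}+h(z)-\kappa\ge0\qquad\forall z\in D.
\]
If $\phi(z)>0$, then $f(z,y_n)\le0$ for large $n$ by (A$_2$). As $f(z,\cdot)$ is weakly lower semicontinuous,
\begin{equation}\label{pos}
\phi(z)>0\quad\Longrightarrow\quad f(z,u)\le0.
\end{equation}

(i) It remains to treat $z\notin\F$ with $\phi(z)=0$. The function $\phi$ does not vanish identically on $D\cap B(z,1/k)$, so $\phi(v_k)>0$ for some $v_k$ in that set. On the segment $[z,v_k]$ the function $\phi$ is finite, convex and lower semicontinuous, hence continuous. The segment therefore contains a point $z_k$ with $0<\phi(z_k)\le1/k$. Then $z_k\to z$ and $h(z_k)\to h(z)$, so $f(z,u)=\lim f(z_k,u)\le0$ by \eqref{pos}.

(ii) If $u\notin\overline\F$, combine (i) with Lemma \ref{Minty}. Suppose now that $\tau=\T u$. If $\phi(u)=0$, then $f(u,z)=\phi(z)-\phi(u)\ge0$ for all $z\in D$. If $\phi(u)>0$, then $\phi>0$ near $u$ by lower semicontinuity, and we conclude by \eqref{pos} and Lemma \ref{Minty}.

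For the last assertion, apply (i) with $y_n=u\in\Sol$ and $w_n=0$.
\end{proof}

\begin{theorem}\label{weak}
Assume \textup{(A$_1$)}, \textup{(A$_2$)} and $\Sol\ne\emptyset$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $h$ has no flat point;
\item[(b)] $\Sol=\Sol_M$, and $\T u_n\rightharpoonup\T u$ whenever $u_n\in D$ and $u_n\rightharpoonup u\in D\cap\overline\F$.
\end{enumerate}
Then $x(t)$ and $y(t)$ converge weakly to the same point of $\Sol$.
\end{theorem}
\begin{proof}
By Lemma \ref{cluster}, (a) implies (b). Under (b), condition (A$_3$) holds, and \eqref{energy} shows that $\|x(t)-\bar x\|$ converges for every $\bar x\in\Sol$. Let $t_n\to+\infty$ and $x(t_n)\rightharpoonup u$. By Lemma \ref{Lyap}, $y(t_n)\rightharpoonup u$ and $w(t_n)\to0$, so $u\in\Sol$ by Lemma \ref{cluster}(ii). Lemma \ref{Opial} and $x(t)-y(t)\to0$ complete the proof.
\end{proof}

Apart from compactness, the absence of flat points is the only property of $h$ that makes weak continuity unnecessary.

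\begin{theorem}\label{class}
Fix $h$ and $\lambda,\beta>0$ with $\lambda\beta<1$. Call $\T$ admissible if it is $\beta$-Lipschitz and $\Sol_M\neq\emptyset$.
\begin{enumerate}
\item[(I)] All trajectories of \eqref{DS} converge weakly, for every admissible $h$-pseudomonotone $\T$, if and only if $\F=\emptyset$ or every bounded subset of $D$ is relatively compact. Otherwise there is such a $\T$ with a trajectory none of whose weak cluster points is a solution.
\item[(II)] Let $D$ not be contained in a line. All trajectories converge weakly, for every admissible $h$-quasimonotone $\T$, if and only if $\F=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{weak}. Indeed, if bounded subsets of $D$ are relatively compact, then weakly convergent sequences in $D$ converge in norm, so (b) holds for $h$-pseudomonotone $\T$. We prove necessity in (I) and (II) together.

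\emph{Step 1: normalization.} Let $z\in\F$. Subtracting $\ip{\xi}{\cdot}$ and a constant from $h$, while adding $\xi$ to $\T$, changes neither $f$ nor \eqref{DS}. So we may assume that $h=0$ on $D\cap B(z,2R)$. Then $z$ is a local minimizer, and $h\ge0$. The set $K:=D\cap B(z,R)=\{h\le0\}\cap B(z,R)$ is closed and convex. By convexity, every bounded subset of $D$ lies in $z+N(K-z)$ for some $N$.

In case (I), $K$ is therefore not compact. We apply Lemma \ref{simplex}, identify the closed span $E$ of the $e_n$ with $\ell^2(\mathbb Z)$, and take $g\in E$ from Lemma \ref{wave}. In case (II), $K$ contains a nondegenerate triangle, and hence a square $\{o+\delta(\xi_1p+\xi_2q):|\xi_1|,|\xi_2|\le1\}$ with $p,q$ orthonormal. Here we put $E=\{0\}$ and $g=0$. In both cases we move $o$ to the origin and decrease $\delta$ so that $20\delta\le R$. Now $h=0$ on $D\cap B(0,R)$.

Define a skew-adjoint operator $L$ by $Lp=q$, $Lq=-p$, $L=A$ on $E$, and $L=0$ on the orthogonal complement of $p,q,E$. Put
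\[
X(a,b):=\frac\delta2\,e^{-aL+bL^2}(p+g).
\]
For $a,b\ge0$ and $\kappa\in[0,1]$, the component of $(I-\kappa L)X(a,b)$ in the plane of $p,q$ has norm at most $\delta/\sqrt2$. Its component in $E$ lies in $\frac\delta2\Delta$ in case (I), and is zero in case (II). Hence
\begin{equation}\label{inside}
(I-\kappa L)X(a,b)\in D\cap B(0,\delta).
\end{equation}

\emph{Step 2: the operator.} Let $P$ be the projection onto $B(0,2\delta)$. The operator $M:=L+I-P$ is monotone and Lipschitz continuous. Let $\rho:\HH\to[0,1]$ be Lipschitz continuous with $\rho(v)=1$ for $\|v\|\ge2\delta$; it is specified in Step 4. Then $\rho M=M-(1-\rho)LP$ is Lipschitz continuous, so
\[
\T:=\frac\epsilon\lambda\,\rho M
\]
is $\beta$-Lipschitz for some $\epsilon\in(0,1)$. Since $\ip{\T v}{v}\ge0$ and $h\ge0=h(0)$, we have $0\in\Sol_M$.

We claim that $\T$ is $h$-quasimonotone, and that it is $h$-pseudomonotone if $\rho>0$ everywhere. Let $u,v\in D$. If both norms are at most $R$, then $h(u)=h(v)=0$, and the required implications follow from the monotonicity of $M$. If both norms are at least $2\delta$, then $\rho(u)=\rho(v)=1$, so $f(u,v)+f(v,u)\le0$. In the remaining case we may assume that $\|u\|<2\delta$ and $\|v\|>R\ge20\delta$. Then
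\[
\ip{Mv}{u-v}=\ip{Lv}{u}+\ip{v-Pv}{u-v}\le2\pi\delta\|v\|-(\|v\|-2\delta)^2<0.
\]
As $h(u)=0\le h(v)$, we get $f(v,u)<0$, which settles the implications for both $(u,v)$ and $(v,u)$.

\emph{Step 3: the trajectory.} Write $X=X(a,b)$ and $Y=(I-\epsilon\rho(X)L)X$, and solve
\begin{equation}\label{ab}
\dot a=\epsilon\rho(Y),\qquad\dot b=\epsilon\rho(X)\,\dot a,\qquad a(0)=b(0)=0.
\end{equation}
The vector field is bounded and locally Lipschitz, so the solution is global. Both $a$ and $b$ are nondecreasing. By \eqref{inside}, $X-\lambda\T X=Y$, and $Y$ minimizes $h$, so $\prox_{\lambda h}(Y)=Y$. Moreover,
\[
\dot X=(-\dot aL+\dot bL^2)X=-\epsilon\rho(Y)LY=-\lambda\T Y=Y-X+\lambda(\T X-\T Y).
\]
Thus $(X,Y)$ solves \eqref{DS}. The planar component of $X$ is
\[
\tfrac\delta2e^{-b}(p\cos a+q\sin a).
\]
Weak convergence therefore fails if $b$ stays bounded and $a\to+\infty$.

\emph{Step 4: the choice of $\rho$.} In case (I), let
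\[
\rho(v):=\min\Big\{1,\ \inf_{a\ge0,\ 0\le b\le1}\big[\delta^{-1}\|v-X(a,b)\|+e^{-a}\big]\Big\}.
\]
This function is Lipschitz continuous, and it equals $1$ for $\|v\|\ge2\delta$ by \eqref{inside}. If $\rho(v)=0$, then $X(a_k,b_k)\to v$ for some $a_k\to+\infty$ and $b_k\to b\in[0,1]$. But the components in $E$ tend weakly to $0$, while their norms tend to $\frac\delta2\|e^{bA^2}g\|>0$. This is impossible, so $\rho>0$ everywhere.

As long as $b\le1$, we have $\rho(X)\le e^{-a}$, and \eqref{ab} gives $b\le\epsilon(1-e^{-a})$. Hence $b\le\epsilon<1$ for all time. If $a$ were bounded, $Y$ would converge in norm to some $Y_\infty$, and $\dot a\to\epsilon\rho(Y_\infty)>0$, a contradiction. So $a\to+\infty$. The component of $X$ in $E$ tends weakly to $0$, so each weak cluster point $v$ lies in the plane of $p,q$, with $0<\|v\|\le\delta/2$. Then $v$ and $v-Lv$ belong to $D\cap B(0,\delta)$, and $f(v,v-Lv)=-\frac\epsilon\lambda\rho(v)\|v\|^2<0$. Thus $v\notin\Sol$.

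In case (II), let $\rho(v):=\min\{1,(\|v\|/\delta-\frac14)_+\}$. Put $\gamma:=\frac12e^{-b}-\frac14$, so that $\rho(X)=\gamma_+$. By \eqref{ab}, $\dot\gamma\ge-\gamma_+\dot a$, whence $\gamma\ge\frac14e^{-a}>0$ and $b<\log2$. Since $\|Y\|\ge\|X\|$, we also have $\dot a\ge\epsilon\gamma\ge\frac\epsilon4e^{-a}$. So $a\to+\infty$.
\end{proof}

\begin{remark}
The trajectories just constructed satisfy Assumptions \ref{ASS}, so weak convergence cannot be claimed in Theorem \ref{center}. The bound $\lambda\ell<1$ is also sharp: for $h=0$ and $\T=I/\lambda$, every trajectory is constant, while $\Sol=\{0\}$.
\end{remark}

\begin{remark}
Let $\T$ be $\beta$-Lipschitz and $\lambda\beta<1$. Then Theorems \ref{center} and \ref{weak} also hold for Tseng's method
\[
y_n=\prox_{\lambda h}(x_n-\lambda\T x_n),\qquad x_{n+1}=y_n+\lambda(\T x_n-\T y_n).
\]
Indeed, \eqref{sub} with $w_n=(x_n-x_{n+1})/\lambda$ gives, in place of \eqref{energy},
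\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\lambda f(y_n,z)-(1-\lambda^2\beta^2)\|x_n-y_n\|^2.
\]
So $(x_n)$ is bounded, $x_n-y_n\to0$ and $w_n\to0$. Only the crossing argument after \eqref{barrier} changes. The increments of $\varphi_n=\|x_n-z\|^2$ are eventually smaller than $\varepsilon/2$. If $\varphi_n<m-\varepsilon$ at a late index, then $\varphi_n\le m-\varepsilon/2$ from then on, which gives the same contradiction.
\end{remark}

\section{Examples}\label{exs}

\begin{example}
The following functions have no flat point, so Theorem \ref{weak}(a) applies to them.
\begin{enumerate}
\item Any strictly convex $h$ whose domain has more than one point.
\item $h=h_1+\eta\|\cdot\|$, where $\eta>0$, $h_1$ is proper, convex and lower semicontinuous, and $D$ is not contained in a line. Near a flat point the norm would be affine on a nondegenerate triangle. This is impossible, since a triangle contains two linearly independent vectors.
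\item Any $h$ whose domain is a nonclosed linear subspace. At a flat point $z$ the set $D\cap B(z,R)$ is closed by lower semicontinuity, which would make $D$ closed. This covers $\eta\|\cdot\|_1$ on $\ell^2$ and the total variation on $L^2((0,1)^d)$.
\end{enumerate}
\end{example}

\begin{example}
Let $\HH=\ell^2$, $h=\|\cdot\|$ and $\T v=e^{-\|v\|^2}v$. Then $\T$ is Lipschitz continuous, $0\in\Sol$, and
\[
f(u,v)\le\big(1+\|u\|e^{-\|u\|^2}\big)(\|v\|-\|u\|).
\]
So $\T$ is $h$-pseudomonotone, and Theorem \ref{weak}(a) applies. The operator is not monotone, because $te^{-t^2}$ decreases for large $t$. It is not sequentially weakly continuous, as the sequence $e_1+e_n$ shows.

Quasimonotonicity is strictly weaker than pseudomonotonicity even when $\F=\emptyset$. For $h(u)=u^2+\delta_{[0,1]}(u)$ and $\T u=-1-2u$, we have $f(u,v)=(v-u)(v-u-1)$. So $\T$ is $h$-quasimonotone, but $f(0,1)=0<f(1,0)$.
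\end{example}

\begin{example}\label{star}
Let $\HH=\mathbb R\times\ell^2(\mathbb Z)$, $\mathcal C=\{(s,u):\|u\|\le s\le2\}$ and $h=\delta_{\mathcal C}$. Given any $\lambda,\beta>0$ with $\lambda\beta<1$, we construct a $\beta$-Lipschitz, sequentially weakly continuous $\T$ such that $\Sol=\Sol_M=\{0\}$ and some trajectory converges weakly to a nonzero point. Thus (A$_2$) cannot be dropped from Theorem \ref{center} or Theorem \ref{weak}(b). Likewise, monotonicity in \cite[Theorem 3.6]{NIO} cannot be reduced to the general monotonicity condition.

\emph{Step 1: a truncation.} Fix an orthonormal basis of $\HH$ indexed by $n\ge1$, and let $\Pi_n$ be the projection onto the first $n$ coordinates. Define
\[
(Qv)_n:=\min\{1,(4-\|\Pi_nv\|)_+\}\,v_n.
\]
Then $Q=I$ on $B(0,3)\supset\mathcal C$, and $\|Qv\|\le4$. Each coordinate of $Qv$ depends continuously on finitely many coordinates of $v$, so $Q$ is sequentially weakly continuous. It is $9$-Lipschitz, because
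\[
|(Qv-Qv')_n|\le|v_n-v_n'|+\|v-v'\|\big(|v_n|1_{\{\|\Pi_nv\|<4\}}+|v_n'|1_{\{\|\Pi_nv'\|<4\}}\big).
\]
Let $G(s,u):=(s,\,-u+(s-1)Au)$. For a $1$-Lipschitz function $d\ge0$ with $d(0)\le3$, put
\[
\T_dv:=\frac\epsilon\lambda\big[G(Qv)+d(Qv)\,Qv\big].
\]
Fix $\epsilon\in(0,\frac12]$ so small that all these operators are $\beta$-Lipschitz. On $\mathcal C$ we have $\ip{Gv}{v}=s^2-\|u\|^2\ge0$, so $0$ is a Minty solution for each of them.

\emph{Step 2: a trajectory for $d=0$.} Start at $x_0=(1+\sigma_0)(1,e_0)$, with $\sigma_0>0$ small. Write $x=(s,u)$, $r=\|u\|$, $\sigma=(r+s)/2-1$ and $\omega=r-s$. By Lemma \ref{Lyap}, $\|x\|$ is nonincreasing, so $x\in B(0,3)$ and $\sigma\le\sigma_0$. We work on the maximal initial interval on which $|\omega|<\sigma$. All implied constants depend only on $\epsilon$.

We have $x-\lambda\T_0x=((1-\epsilon)s,\tilde u)$, where $\tilde u=(1+\epsilon)u-\epsilon(s-1)Au$ has norm $(1+\epsilon)r+O(\sigma^2)$. Projecting onto the cone $\{\|u\|\le s\}$ gives $y=(m,k\tilde u)\in\mathcal C$, with
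\[
m=\tfrac12\big[(1-\epsilon)s+\|\tilde u\|\big]=1+\sigma+\tfrac\epsilon2\omega+O(\sigma^2),\qquad k=m/\|\tilde u\|.
\]
So \eqref{DS} reads $\dot s=(1-\epsilon)(m-s)$ and
\[
\dot u=\big[(1+\epsilon)k-1-\epsilon k(m-1)A\big]\tilde u=(\gamma-\dot aA+\dot bA^2)u,
\]
where $a(0)=b(0)=0$ and
\begin{gather*}
\gamma=(1+\epsilon)\frac{m-r}{r}+O(\sigma^2),\qquad\dot a=\epsilon(m-1)+O(\sigma^2),\\
\dot b=\epsilon^2k(m-1)(s-1).
\end{gather*}
Since $\dot r=\gamma r+O(\sigma^2)$, it follows that
\[
\dot\sigma=O(\sigma^2),\qquad\dot\omega=-(1-\epsilon^2)\omega+O(\sigma^2).
\]
The first relation gives $\sigma(t)\ge(\sigma_0^{-1}+Ct)^{-1}$. At a finite endpoint of our interval we would have $|\omega|=\sigma>0$ and $\frac d{dt}(|\omega|-\sigma)<0$, which is impossible. So the interval is $[0,+\infty)$. On it, $s>1$, $m>1$, $\dot b\ge0$ and $\dot a\ge\epsilon\sigma/2$. In particular $a\to+\infty$.

The function $\hat u(t)$ is bounded in $L^2(-\pi,\pi)$ and is a scalar multiple of $e^{-ia\theta-b\theta^2}$. If $b$ is bounded, it tends weakly to $0$ by the Riemann--Lebesgue lemma. If $b\to+\infty$, it concentrates at $\theta=0$ and again tends weakly to $0$. Next, $r-s\to0$, because $x-y\to0$ and $\|k\tilde u\|=m$. As $\|x\|$ converges, so does $s$. Hence $x(t)$ and $y(t)$ converge weakly to $c:=(s_\infty,0)$, with $s_\infty\ge1$.

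\emph{Step 3: removing the nonzero solutions.} Let $\Gamma:=\{x(t),y(t):t\ge0\}$, and let $W$ be a compact injective linear operator on $\HH$ of norm $1$. Put $d(v):=\inf_{v'\in\Gamma}\|W(v-v')\|$. This function is $1$-Lipschitz and sequentially weakly continuous, $d(0)\le3$, and its zero set is $\Gamma\cup\{c\}$. So $\T:=\T_d$ is sequentially weakly continuous. It agrees with $\T_0$ on $\Gamma$ and therefore has the same trajectory.

Suppose that $v=(s,u)\ne0$ is a solution for $\T$. Then $\ip{\T v}{v}\le0$, which forces $\|u\|=s$ and $d(v)=0$. Thus $v\ne c$, so $v\in\Gamma$ and $s>1$. The curve $\tau\mapsto(s,e^{\tau A}u)$ lies in $\mathcal C$, and $f(v,\cdot)$ has a minimum along it at $\tau=0$. Differentiating gives $(s-1)\|Au\|^2=0$, which contradicts the injectivity of $A$. Hence $\Sol=\Sol_M=\{0\}$, while $x(t)\rightharpoonup c\ne0$.
\end{example}

\section{Conclusion}\label{conc}

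For a quasimonotone mixed variational inequality with a Minty solution, every forward-backward-forward trajectory determines a solution, namely its asymptotic center, and no weak continuity is needed for this. Whether the trajectory itself must converge weakly is decided by the flat points of $h$ and the geometry of its domain, as described in Theorem \ref{class}. These results are qualitative. We have not obtained a rate of convergence for the centers, nor a rule for approximating the asymptotic center to a given accuracy from a finite part of the trajectory.

\end{document}
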